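# How Sparse Can Submodular Data Summarization Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Large facility location problems are often solved after reducing each row of the benefit matrix to its $t$ largest entries. Lindgren, Wu, and Dimakis showed that this rule needs about $n/k$ entries per row to choose $k$ representatives from $n$ items. We ask whether another way of compressing the rows can do better. For symmetric similarities, the optimal number of entries per row is $\min\{k,n/k\}$, up to polylogarithmic factors. Our main result is the lower bound. It allows each row to be replaced by an arbitrary randomized message, holds for every constant approximation ratio, and applies even to cosine similarities. Nearest neighbor sparsification is therefore nearly optimal when $k\ge\sqrt n$. For smaller $k$, the bound is attained by taking nearest neighbors after a random rescaling. We also determine the exact asymptotic tradeoff for the original rule.

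## 1 Introduction

An instance of the facility location problem consists of a nonnegative benefit matrix $C$ and a budget $k$. We take $C$ to be $n\times n$. The value of a set $A$ of columns is

$$F(A)=\sum_{i=1}^n\max_{v\in A}C_{iv},\qquad F(\emptyset)=0,$$

and $\mathrm{OPT}$ is the largest value of a set of at most $k$ columns. In data summarization, $C_{iv}$ is the similarity of two items and $A$ is the summary. The usual similarities, including dot products, cosines, and kernels, are symmetric.

The greedy algorithm has ratio $1-1/e$ [16], but a dense matrix is expensive to store and to search. Wei, Iyer, and Bilmes [20] proposed keeping the $t$ largest entries of each row. Lindgren, Wu, and Dimakis [10] proved that $t=O(\frac{n}{\alpha k}\log\frac{n}{\alpha k})$ preserves a $1/(1+\alpha)$ fraction of the optimum, and that this rule needs $t=\Omega(\frac n{\alpha k})$.

Their lower bound hides a valuable column just below the cutoff of every row. Sampling a few entries would reveal that column, so the example leaves room for much better rules. A row could report random entries, hashes, or linear measurements. Symmetry gives further room, since either of two rows can report each entry. For problems such as graph connectivity, this makes polylogarithmically many bits per row sufficient [1].

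**Our Contributions:** We determine, up to polylogarithmic factors, how much such rules can gain.

- Any method that compresses the rows separately needs $\tilde\Omega(\min\{k,n/k\})$ bits per row for a constant approximation. This holds for adjacency matrices of undirected graphs and for cosine similarity matrices, even with shared randomness and unlimited computation (Theorem 1).
- Without symmetry, the bound rises to $\tilde\Omega(n/k)$ once $k$ is at least polylogarithmic. This remains true when the best summary covers a constant fraction of the data (Proposition 2).
- Both bounds are attained, up to polylogarithmic factors, by nearest neighbor lists. For symmetric similarities, $\tilde\Theta(\sqrt n)$ entries per row are necessary and sufficient to serve every budget (Corollary 5).
- For the original rule, the sparsity needed for ratio $1-\varepsilon$ is asymptotically $\frac{n}{\varepsilon k}\ln\frac1\varepsilon$, including the leading constant (Proposition 3). This closes the logarithmic gap in [10].

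The upper bounds adapt known sampling arguments. To our knowledge, the lower bounds are new.

## 2 Related Work

For 0/1 matrices, facility location is maximum coverage. Bateni, Esfandiari, and Mirrokni [4] and McGregor and Vu [14] gave streaming algorithms for it that use $\tilde O(n)$ space at constant accuracy. The sketch of [4] samples rows and keeps up to $\frac{n}{\varepsilon k}\ln\frac1\varepsilon$ entries of each sampled row. The positive half of our Proposition 3 is their Lemma 2.4, with the same proof applied to real entries. Sparsifiers for decomposable submodular functions [3, 18] also reduce the number of rows. These results control the total size. We control the size of every row, as the parameter $t$ of [10] does.

The closest lower bound comes from voting. Mandal, Procaccia, Shah, and Woodruff [12] studied how many bits voters must report about their utilities. For choosing $k$ of $n$ alternatives with ratio $\rho$, Mandal, Shah, and Woodruff [13] obtained $\tilde\Theta(\rho^3n/k)$ bits under randomized elicitation. In their model, utilities sum to one, all voters answer the same query, and the alternatives send nothing. In a symmetric matrix each column also sends a message, and Theorem 4 shows that a bound of order $n/k$ is then false. Halpern et al. [9] proved lower bounds for nonadaptive committee selection when voters report on a few specified candidates. Like ours, their examples have matching low-order marginals.

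### 2.1 Sketching and Sampling Methods

On graphs, our model is the distributed sketching model. Its known lower bounds include $\Omega(\log^3n)$ bits for spanning forest and connectivity [15, 22], and $n^{1/2-o(1)}$ bits for maximal matching and maximal independent set [2]. These proofs must deal with each edge being seen twice, and they use the fact that a small set of vertices can send little information in total. We use that idea too. We know of no earlier polynomial lower bound for constant-factor maximum coverage in this model.

Our moment matching follows approximate inclusion–exclusion [11] and lower bounds for support estimation [21]. The use of hypercontractivity against short messages follows Gavinsky et al. [8]. The rescaled rule in Theorem 4 is priority sampling [7] with priorities shared among the rows, as in Cohen's sketches [5, 6]. An analogous $\tilde O(nk)$-space sketch for coverage appears in [4, Appendix D].

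## 3 Lower Bounds for Rowwise Sparsification

**Definition.** A *$b$-bit rowwise scheme* draws a random seed independently of $C$. Each row $i$ sends $b$ bits, which may be any function of $i$, the seed, and the entries of that row. A decoder sees the seed and all the messages, and outputs a set $A$ with $|A|\le k$. The scheme has *ratio $\rho$* on a class of matrices if $\mathbb E F(A)\ge\rho\,\mathrm{OPT}$ for every matrix in the class.

A *cosine similarity matrix* is a positive semidefinite matrix with unit diagonal.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $1\le k\le n$, $0<\rho\le1$, and*

$$1\le b\le \frac{c\,\rho^{14}}{\ln^9 n}\,\min\Big\{k,\frac nk\Big\}.$$

*No $b$-bit rowwise scheme has ratio $\rho$ on adjacency matrices of undirected graphs. The same holds for nonnegative cosine similarity matrices, even if their entries come from a known set of four values.*

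*Proof Sketch.* We plant about $k$ independent puzzles, ignoring logarithmic factors. Each has a group of *clients* and a *pool* of candidate representatives, both of size about $n/k$. The pool contains several small hidden blocks. One block covers a constant fraction of the group, and the others cover very little. A few decoy clients make all blocks agree in their first $O(\log n)$ moments. A client does not know where the blocks are. By hypercontractivity, a message much shorter than $n/k$ reveals almost nothing about the higher moments.

The pool vertices could still solve their puzzle by all reporting on the same few clients. To prevent this we add *masks*, rows of random noise that are shared by many pools. We need to show that the masks' own messages do not let the decoder subtract the noise. Conditioned on those messages, the masks are still independent, so a pool can reveal little about a typical mask. A pool vertex cannot tell which rows are masks, and this lets us transfer the bound to a typical client. The appendix gives the full argument. ∎

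On these matrices, $t$ retained entries can be described in $O(t\log n)$ bits. Theorem 1 therefore applies to every rowwise rule for choosing $t$ entries. It also shows that at $k=\lfloor\sqrt n\rfloor$, polylogarithmic sparsity gives ratio at most $n^{-1/28+o(1)}$. We have not optimized the exponents of $\rho$ and $\ln n$.

If the matrix need not be symmetric, we can silence the pool vertices, and the term $k$ disappears.

**Proposition 2.** *There is an absolute constant $c>0$ such that, if $n\ge2$, $k\ge \ln^2n/(c\rho^2)$, and*

$$1\le b\le\frac{c\,\rho^7}{\ln^4n}\cdot\frac nk,$$

*then no $b$-bit rowwise scheme has ratio $\rho$ on 0/1 matrices with $\mathrm{OPT}\ge n/10$.*

Both results concern a cap on every row. The average message can be much shorter, as the sketch of [4] shows. Our results say that no rowwise method can spread such a sketch evenly over the rows. They do not cover interactive methods, or messages that use information beyond the row, such as feature vectors.

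## 4 Guarantees for Plain and Rescaled Nearest Neighbors

Let $F^{(t)}$ be the objective after keeping the $t$ largest entries in each row, and let $O_t$ maximize it among sets of size at most $k$.

**Proposition 3.** *Let $0<\varepsilon<1$ and $t^*=\frac{n}{\varepsilon k}\ln\frac1\varepsilon$.*

1. *If $\varepsilon k$ is an integer and $t\ge t^*$, then $F(O_t)\ge F^{(t)}(O_t)\ge(1-\varepsilon)\mathrm{OPT}$.*
2. *For fixed $\varepsilon$, $n=k^2$, $t=\lfloor t^*\rfloor$, and $k\to\infty$, there are instances with $F(O_t)\le(1-\varepsilon+o(1))\mathrm{OPT}$.*

Symmetry does not reduce the order $n/k$ for this rule. Take $k$ equal clusters, with benefit 1 within a cluster and 0 between clusters. Split each cluster into cliques of size $t$. Raise the benefits inside the cliques by a tiny amount that decreases from one cluster to the next. Then $O_t$ meets only $\lceil k^2t/n\rceil$ of the $k$ clusters.

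A different rule can use symmetry. Draw independent uniform numbers $u_1,\dots,u_n\in(0,1)$, shared by all rows. In *rescaled $t$-nearest neighbor sparsification*, row $v$ keeps the $t$ entries with the largest *priorities* $C_{vi}/u_i$. For dot products $C_{vi}=x_v^Tx_i$, this is ordinary inner product search among the vectors $x_i/u_i$.

**Theorem 4.** *Let $C$ be symmetric, $n\ge2$, $0<\varepsilon<1$, and $t\ge36k\varepsilon^{-2}\ln n$. From the rescaled lists one can compute, in time $O(nt)$, a nonnegative matrix with at most $nt$ nonzero entries whose objective $\hat F$ satisfies*

$$|\hat F(A)-F(A)|\le\varepsilon\,\mathrm{OPT}\quad\text{for all }|A|\le k$$

*with probability at least $1-5/n^2$.*

Both rules produce sparse facility location instances. Any solver can be run on them, and greedy obtains ratio $1-1/e-O(\varepsilon)$.

**Corollary 5.** *Fix $0<\rho<1$. Let $t\ge1$ be the least sparsity for which a rowwise scheme that keeps $t$ entries per row has ratio $\rho$ on symmetric matrices. Then*

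$$\Omega\Big(\frac{\min\{k,n/k\}}{\log^{10}n}\Big)\le t\le O\big(\min\{k\log n,\ n/k\}\big).$$

*A single rule, independent of $k$, achieves ratio $\rho$ for every budget with $O(\sqrt{n\log n})$ entries per row. Every such rule needs $\tilde\Omega(\sqrt n)$.*

*Proof.* The lower bounds follow from Theorem 1. For the upper bounds, apply Proposition 3 and Theorem 4 with a small constant $\varepsilon$. In Proposition 3, round $\varepsilon k$ down to an integer, or keep the whole matrix if $\varepsilon k<1$. For the single rule, keep both lists, and decode from the rescaled one when $k\le\sqrt{n/\log n}$. ∎

## References

[1] K. J. Ahn, S. Guha, and A. McGregor. Analyzing graph structure via linear measurements. *SODA*, 2012.

[2] S. Assadi, G. Kol, and R. Oshman. Lower bounds for distributed sketching of maximal matchings and maximal independent sets. *PODC*, 2020.

[3] Z. Bao, D. Cai, X. Chen, Y. He, and C. Zhang. Nearly optimal submodular sparsification, with and without cardinality constraints. arXiv:2606.20777.

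[4] M. Bateni, H. Esfandiari, and V. Mirrokni. Almost optimal streaming algorithms for coverage problems. *SPAA*, 2017. arXiv:1610.08096.

[5] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.

[6] E. Cohen. Greedy maximization framework for graph-based influence functions. arXiv:1608.04036.

[7] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *JACM*, 2007.

[8] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

[9] D. Halpern, G. Kehne, A. D. Procaccia, J. Tucker-Foltz, and M. Wüthrich. Representation with incomplete votes. *AAAI*, 2023.

[10] E. M. Lindgren, S. Wu, and A. G. Dimakis. Leveraging sparsity for efficient submodular data summarization. *NIPS*, 2016. arXiv:1703.02690.

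[11] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

[12] D. Mandal, A. D. Procaccia, N. Shah, and D. P. Woodruff. Efficient and thrifty voting by any means necessary. *NeurIPS*, 2019.

[13] D. Mandal, N. Shah, and D. P. Woodruff. Optimal communication-distortion tradeoff in voting. *EC*, 2020.

[14] A. McGregor and H. T. Vu. Better streaming algorithms for the maximum coverage problem. *ICDT*, 2017.

[15] J. Nelson and H. Yu. Optimal lower bounds for distributed and streaming spanning forest computation. *SODA*, 2019.

[16] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] A. Rafiey and Y. Yoshida. Sparsification of decomposable submodular functions. *AAAI*, 2022.

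[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[20] K. Wei, R. Iyer, and J. Bilmes. Fast multi-stage submodular maximization. *ICML*, 2014.

[21] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

[22] H. Yu. Tight distributed sketching lower bound for connectivity. *SODA*, 2021.

## 5 Appendix: Full Proofs

We write $\|\sigma\|_1$ for the total variation norm of a signed measure, and we measure information in nats. Besides the scalar inequalities of Chernoff, Hoeffding, and Bernstein, we use three standard results.

- **Markov's polynomial inequality.** If $P$ has degree at most $d$, then $\max|P'|\le4d^2\max|P|$ on $[0,1/2]$.
- **Hypercontractivity** [17, Chapter 10]. Let $0<p\le1/2$, $q>2$, and $q'=q/(q-1)$. The Fourier coefficients of a function $f$ on the $p$-biased cube satisfy $\sum_T\eta^{|T|}\hat f(T)^2\le\|f\|_{q'}^2$ for $0\le\eta\le p^{1-2/q}/(q-1)$. In particular, this holds for $\eta=p/q$.
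- **Matrix Chernoff** [19]. Let $Y$ be a sum of independent positive semidefinite matrices of dimension at most $n$, each of norm at most $B$. If $x\ge6\|\mathbb EY\|$, then $\Pr[\|Y\|\ge x]\le n2^{-x/B}$.

### 5.1 Proof of Theorem 1

We describe the hard distribution, state four lemmas, and deduce the theorem. The lemmas are proved in Sections 5.5–5.8.

**Parameters.** Set

$$R=\lceil1000/\rho\rceil,\quad d=\lceil2\log_2n\rceil,\quad g=2R^2d^2,\quad p=\frac1{Rg},$$

$$D=\frac n{Rk},\qquad h_0=\Big\lfloor\frac{\min\{k,n/k\}}{100Rgd}\Big\rfloor.$$

If $c$ is small enough, the hypothesis on $b$ gives

$$D\ge4R^2g^2b, \tag{1}$$

$$h_0\ge32R^5g^3b. \tag{2}$$

Indeed, (1) asks for $n/k\ge16R^7d^4b$, and (2) holds when $\min\{k,n/k\}\ge51200R^{14}d^9b$.

Let $h$ be the largest multiple of $h_0$ with $gh\le k/4$, and put

$$s=\Big\lfloor\frac n{Rh}\Big\rfloor,\qquad\kappa=\frac gs,\qquad q=\frac{p^2}{2\kappa}=\frac{s}{2R^2g^3}.$$

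Then

$$k/8\le gh\le k/4,\qquad 2gD\le s\le8gD,\qquad q\ge4b. \tag{3}$$

In particular $\kappa\le p^2/8$, so all the probabilities used below lie in $[0,1]$.

The first lemma supplies the decoys.

**Lemma 6.** *There are nonnegative measures $\nu_0,\nu_1$ on $[0,1/2]$, of equal mass $\beta\le1/R^2$, such that*

$$\sigma=\frac{\delta_{1/g}+\nu_1-\delta_0-\nu_0}{1+R\beta}$$

*satisfies $\|\sigma\|_1\le2$ and $\int z^j\,d\sigma(z)=0$ for $0\le j\le d$.*

**Pools and blocks.** Fix disjoint pools $S_1,\dots,S_h\subset[n]$ of size $s$, and divide them into *classes* of $h_0$ pools each. Let $W$ be their union and $L=[n]\setminus W$. Thus $|W|\le n/R$.

Give each $v\in W$ an independent *label* $\lambda(v)\in\{0,\dots,R\}$, where each nonzero label has probability $\kappa$. For $r\in[R]$, define the block $B_{a,r}=\{v\in S_a:\lambda(v)=r\}$. Its expected size is $g$. Each pool $a$ also receives an independent uniform *secret* $r_a\in[R]$. The planted solution is $O=\bigcup_aB_{a,r_a}$.

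**Masks and clients.** Given the labels and secrets, generate the vertices $i\in L$ independently, as follows.

- With probability $1/R$, vertex $i$ is a *mask* of a uniformly random class. For each $v$ in a pool of that class, draw an independent bit $x_{iv}$ with mean $p$.
- Otherwise, $i$ is a *client* of a uniformly random pool $a$. It draws a *profile* $(r,z)\in[R]\times[0,1/2]$ from the distribution $\pi_{r_a}$ defined below. For each $v\in S_a$, draw an independent bit $x_{iv}$ with mean

$$p+z\big(\mathbf 1[\lambda(v)=r]-\kappa\big). \tag{4}$$

The profile distributions are

$$\pi_r=\frac{\delta_{(r,1/g)}+\delta_r\otimes\nu_1+\sum_{r'\ne r}\delta_{r'}\otimes\nu_0}{1+R\beta}.$$

A client drawn from the first term is *plain*, and any other client is a *decoy*. A client is a decoy with probability at most $R\beta\le1/R$.

**The matrices.** Call $(i,v)$ *active* if $x_{iv}$ was drawn. Let $C$ be the adjacency matrix of the undirected graph whose edges are the active pairs with $x_{iv}=1$. Define $N\in\mathbb R^{L\times W}$ by $N_{iv}=x_{iv}-p$ on active pairs and $N_{iv}=0$ elsewhere. Put

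$$C'=p\mathbf 1\mathbf 1^T+D\cdot\mathrm{Id}+\begin{pmatrix}0&N\\N^T&0\end{pmatrix}.$$

The entries of $C'$ are $x_{iv}$ on active pairs, $D+p$ on the diagonal, and $p$ elsewhere. If $\|N\|\le D$, then $C'/(D+p)$ is a cosine similarity matrix. The objectives $F$ of $C$ and $F'$ of $C'$ satisfy

$$F(A)\le F'(A)\le F(A)+pn+Dk\le F(A)+2n/R\qquad(|A|\le k). \tag{5}$$

Each row of $C'$ determines the same row of $C$. We can therefore treat both cases together by letting messages depend on the rows of $C'$. We extend the scheme arbitrarily to inputs outside its class.

**Lemma 7.** *The optimum of $C$ satisfies $\mathbb E\,\mathrm{OPT}\ge0.35n$, even if only rows in $L$ are counted. Each of the following fails with probability at most $1/n$.*

1. *Every block has at most $2g$ vertices.*
2. *Every vertex of $O$ is adjacent to at most $32n/k$ plain clients, and every other vertex to at most $16D$.*
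3. *$\|N\|\le D$.*

The next lemma bounds what can be learned from one client. It permits side information of any length, provided the mutual information is small.

**Lemma 8.** *Let $S$ be a finite set and $\mu=\mathrm{Ber}(p)^S$. Let $\gamma\in\mathbb R^S$ have independent coordinates with $\gamma_v+\kappa\sim\mathrm{Ber}(\kappa)$. Let $\mu_{\gamma,z}$ be the product distribution on $\{0,1\}^S$ with means $p+z\gamma_v$.*

*Fix a function $M$ on $\{0,1\}^S$ taking at most $e^q$ values, and a channel with input $X\in\{0,1\}^S$ and output $Z$ in a finite set. Neither may depend on $\gamma$. Let $J=\mathrm I(X;Z\mid M(X))$ for $X\sim\mu$, and let $\mathcal L_{\gamma,z}$ be the law of $(M(X),Z)$ for $X\sim\mu_{\gamma,z}$. Then*

$$\mathbb E_\gamma\Big\|\int\mathcal L_{\gamma,z}\,d\sigma(z)\Big\|_1\le8\cdot2^{-d}+\frac{4J}q.$$

We use it to show that each secret stays hidden, even from a decoder that is told all the labels.

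**Lemma 9.** *Fix a deterministic $b$-bit scheme and a pool $a$. Let $P_r$ be the joint law of all labels and messages, given $r_a=r$. There is a law $P_0$ with $\|P_r-P_0\|_1\le1/R$ for every $r\in[R]$.*

*Proof of Theorem 1.* Fix the seed, and let $A$ be the output. The unconditional law of the labels and messages is the average of the $P_r$. By Lemma 9, it is within $2/R$ of each $P_r$ in $\|\cdot\|_1$. The quantity $\min\{|A\cap B_{a,r}|,2g\}$ is a function of the labels and messages with values in $[0,2g]$. Hence

$$\mathbb E\min\{|A\cap B_{a,r_a}|,2g\}\le\frac1R\sum_{r=1}^R\mathbb E|A\cap B_{a,r}|+\frac{2g}R\le\frac{\mathbb E|A\cap S_a|+2g}R.$$

Let $\mathcal E$ be the event that items 1 and 2 of Lemma 7 hold. Summing over $a$ gives

$$\mathbb E\big[|A\cap O|\,\mathbf 1_{\mathcal E}\big]\le\frac{k+2gh}R\le\frac{3k}{2R}.$$

The expected total number of pool vertices, masks, and decoys is at most $3n/R$. On $\mathcal E$, the set $A$ covers at most $16Dk+32(n/k)|A\cap O|$ plain clients. Therefore

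$$\mathbb EF(A)\le\frac{3n}R+\frac{16n}R+\frac{48n}R+n\Pr[\mathcal E^c]\le\frac{70n}R.$$

By (5), $\mathbb EF'(A)\le72n/R\le0.072\rho n$. These bounds hold for every seed, and so also for a random seed.

The matrix $C$ is always an adjacency matrix, and $C'/(D+p)$ is a cosine similarity matrix with probability at least $1-1/n$. By Lemma 7 and (5), ratio $\rho$ on either class would give $\mathbb EF'(A)\ge\rho(0.35n-1)>\rho n/4$. This is a contradiction. ∎

### 5.2 Proof of Proposition 2

Use the same construction with $h_0=1$, and replace the rows of $C$ indexed by $W$ with zeros. The hypotheses give $k\ge4g$ and (1), and hence (3).

The original choice of $h_0$ is otherwise used in only two places. One is item 3 of Lemma 7, which we do not need. The other is the information term in the proof of Lemma 9. That term is now zero, because the messages from $W$ are constant once the seed is fixed.

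Thus $\mathbb EF(A)\le70n/R$ as before. On the other hand, Lemma 7 gives $\mathbb E[\mathrm{OPT}\cdot\mathbf 1(\mathrm{OPT}\ge n/10)]\ge n/4$. Ratio $\rho$ would imply $\rho n/4\le70n/R$, which is false. ∎

### 5.3 Proof of Proposition 3

For item 1, assume $t\le n$ and fix an optimal set of size $k$. Keep a uniformly random subset of $(1-\varepsilon)k$ of its elements, and add $\varepsilon k$ independent uniform columns.

Consider a row and its best column in the optimal set. If that entry survives sparsification, its column is kept with probability at least $1-\varepsilon$. Otherwise, all $t$ surviving entries are at least as large, and one of their columns is added with probability at least $1-e^{-\varepsilon kt/n}\ge1-\varepsilon$. The random set therefore has expected sparsified value at least $(1-\varepsilon)\mathrm{OPT}$.

For item 2, put $a=\ln(1/\varepsilon)$. Use $k$ private columns, one hidden column, and $n-k-1$ ordinary columns. Each private column has its own row, in which it has benefit $a/k$. Each of the other $n-k$ rows has benefit $1/(n-k)$ on an independent random set of $t$ ordinary columns, and benefit $(1-1/k)/(n-k)$ on the hidden column. All other entries are zero. The hidden column together with $k-1$ private columns gives $\mathrm{OPT}\ge(1-1/k)(1+a)$.

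Sparsification erases the hidden column. It is then strictly worse than an unused private column, so $O_t$ omits it. A set of $xk$ ordinary columns meets a random $t$-set with probability $1-e^{-ax/\varepsilon}+o(1)$, uniformly in $x\in[0,1]$. By Hoeffding's inequality and a union bound, in some realization all such sets have this coverage up to an error $O(\sqrt{k\ln n/n})=o(1)$. In that realization,

$$F(O_t)\le\max_{0\le x\le1}\big\{a(1-x)+1-e^{-ax/\varepsilon}\big\}+o(1).$$

The expression in braces is concave and has derivative zero at $x=\varepsilon$. Its value there is $(1+a)(1-\varepsilon)$. ∎

### 5.4 Proof of Theorem 4

If $t\ge n$, or if every row has fewer than $t$ positive entries, return $C$. Otherwise, let $\theta$ be the least integer power of two that is at least the $t$-th largest priority of every row. Define

$$\hat C_{iv}=\max\{C_{iv},\theta\}\cdot\mathbf 1[C_{iv}>\theta u_i].$$

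By symmetry, all nonzero entries of column $v$ can be read from the list of row $v$.

First treat $\theta$ as a fixed number. Fix a set $A$ with $1\le|A|\le k$, and let $f_i=\max_{v\in A}C_{iv}$. The map from $C_{iv}$ to $\hat C_{iv}$ is nondecreasing for each $i$, so row $i$ contributes $\max\{f_i,\theta\}\mathbf 1[f_i>\theta u_i]$ to $\hat F(A)$. This equals $f_i$ if $f_i\ge\theta$. Otherwise it is $\theta$ times a Bernoulli variable with mean $f_i/\theta$. Bernstein's inequality gives

$$\Pr\big[|\hat F(A)-F(A)|>\varepsilon\,\mathrm{OPT}\big]\le2\exp\Big(-\frac{\varepsilon^2\mathrm{OPT}}{3\theta}\Big).$$

Let $\theta_0$ be the largest power of two that is at most $\varepsilon^2\mathrm{OPT}/(9k\ln n)$. A union bound over all $A$ and all powers of two $\theta\le\theta_0$ gives failure probability at most $n^k\sum_{j\ge0}2n^{-3k2^j}\le4/n^2$.

It remains to show that the chosen $\theta$ is at most $\theta_0$. The expected number of priorities above $\theta_0$ in row $v$ is at most $F(\{v\})/\theta_0\le18k\varepsilon^{-2}\ln n$. By the Chernoff bound, this number reaches $t$ with probability at most $n^{-6}$. A union bound over $v$ finishes the proof. ∎

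### 5.5 Proof of Lemma 6

Consider the functional $P\mapsto P(1/g)-P(0)$ on polynomials of degree at most $d$, with the supremum norm on $[0,1/2]$. By Markov's polynomial inequality, its norm is at most $4d^2/g=2/R^2$. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure of the same norm.

Let $\nu_0$ and $\nu_1$ be the positive and negative parts of that measure. The functional vanishes on constants, so they have equal mass $\beta\le1/R^2$. The moments of $\sigma$ up to order $d$ vanish by construction, and $\|\sigma\|_1\le(2+2\beta)/(1+R\beta)\le2$. ∎

### 5.6 Proof of Lemma 7

A vertex $i\in L$ is a plain client with probability at least $(1-1/R)/(1+1/R)$. Condition on $i$ being a plain client of pool $a$. Each $v\in S_a$ is then, independently, both in $O$ and adjacent to $i$ with probability

$$\kappa\big(p+(1-\kappa)/g\big)\ge\kappa/g=1/s.$$

So $O$ covers $i$ with probability at least $1-1/e$, and it covers at least $0.6n$ vertices of $L$ in expectation. Since $\mathbb E|O|=gh\le k/4$, we have $\Pr[|O|>k]\le1/4$. Hence $\mathbb E\,\mathrm{OPT}\ge0.35n$.

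For item 1, each of the at most $n$ blocks exceeds size $2g$ with probability at most $e^{-g/3}\le n^{-2}$.

For item 2, only vertices of $W$ have clients as neighbors. Given the labels and secrets, the number of plain clients adjacent to $v\in W$ is binomial. Its mean is at most $np/h\le8D$ if $v\notin O$, and at most $n(p+1/g)/h\le16n/k$ if $v\in O$. It exceeds twice the relevant bound with probability at most $e^{-8D/3}\le n^{-2}$.

For item 3, fix the secrets and labels for which item 1 holds. The estimate above shows that item 1 fails with probability at most $ne^{-g/3}\le1/(2n)$. The rows $N_i$ of $N$, viewed as column vectors, are now independent. Since $h_0\le D/(100gd)$, they satisfy

$$\|N_i\|^2\le h_0s\le0.08D^2/d.$$

The matrix $\mathbb EN_iN_i^T$ is block diagonal, with one block per pool. Masks contribute a diagonal matrix of norm at most $h_0/(Rh)$. For a client of pool $a$ with profile $(r,z)$, the second moment matrix is a diagonal matrix of norm at most 1 plus $z^2\gamma\gamma^T$, where $\gamma_v=\mathbf 1[\lambda(v)=r]-\kappa$ on $S_a$. Since $\|\gamma\|^2\le2g+s\kappa^2\le3g$, its norm is at most $1+3g/4\le g$. Using (1) and (3),

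$$\|\mathbb EN^TN\|\le\frac{nh_0}{Rh}+\frac{ng}h\le2h_0s+8Rg^2D\le\frac{D^2}6.$$

The matrix Chernoff bound gives $\Pr[\|N\|>D]\le n2^{-12d}\le1/(2n)$. ∎

### 5.7 Proof of Lemma 8

Norms of functions are taken under $\mu$. We first show that every $f:\{0,1\}^S\to\mathbb R$ satisfies

$$\mathbb E_\gamma\Big|\int\mathbb E_{\mu_{\gamma,z}}[f]\,d\sigma(z)\Big|\le2^{-d}\|f\|_{q'}. \tag{6}$$

Put $m_j=\int z^j\,d\sigma$. We have $m_j=0$ for $j\le d$, and $|m_j|\le2^{1-j}\le2^{-d}$ for $j>d$. The $p$-biased Fourier expansion gives

$$\int\mathbb E_{\mu_{\gamma,z}}[f]\,d\sigma(z)=\sum_{T\subseteq S}m_{|T|}\hat f(T)\prod_{v\in T}\frac{\gamma_v}{\sqrt{p(1-p)}}.$$

The $\gamma_v$ are independent with mean zero, so the terms are orthogonal. Also $\mathbb E\gamma_v^2/(p(1-p))\le2\kappa/p=p/q$. The second moment of the sum is therefore at most $4^{-d}\sum_T(p/q)^{|T|}\hat f(T)^2$. Hypercontractivity and Cauchy–Schwarz give (6).

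Next we set aside the outcomes that reveal too much. Write $K(\zeta\mid x)$ for the channel and $Q(\zeta\mid m)$ for the law of $Z$ given $M(X)=m$ when $X\sim\mu$. Define

$$\Lambda(x,\zeta)=\frac{K(\zeta\mid x)}{Q(\zeta\mid M(x))}.$$

The numerator vanishes whenever the denominator does, and we omit such pairs. Then

$$J=\sum_{x,\zeta}\mu(x)\,Q(\zeta\mid M(x))\,(\Lambda\ln\Lambda-\Lambda+1).$$

Call $(x,\zeta)$ *bad* if $\Lambda>e^q$. The last factor is always nonnegative, and on bad pairs it is at least $(q-1)\Lambda$. Thus $(X,Z)$ is bad with probability at most $J/(q-1)$ when $X\sim\mu$.

Split $\mathcal L_{\gamma,z}$ into the contributions of bad pairs and of the other pairs. For every $z$, the average of $\mu_{\gamma,z}$ over $\gamma$ is exactly $\mu$. The bad pairs therefore contribute at most $\|\sigma\|_1J/(q-1)\le4J/q$ to the quantity in the lemma.

For an outcome $o=(m,\zeta)$, put $Q_o=Q(\zeta\mid m)$ and

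$$f_o(x)=\Lambda(x,\zeta)\,\mathbf 1\big[M(x)=m,\ \Lambda(x,\zeta)\le e^q\big].$$

The pairs that are not bad give $o$ the mass $Q_o\mathbb E_{\mu_{\gamma,z}}[f_o]$. Since $0\le f_o\le e^q$, we have $\|f_o\|_{q'}\le e\|f_o\|_1^{1/q'}$. Moreover, $\sum_oQ_o\le e^q$ and $\sum_oQ_o\|f_o\|_1\le1$. By (6) and Hölder's inequality, these pairs contribute at most

$$e2^{-d}\sum_oQ_o\|f_o\|_1^{1/q'}\le e2^{-d}\Big(\sum_oQ_o\Big)^{1/q}\Big(\sum_oQ_o\|f_o\|_1\Big)^{1/q'}\le e^22^{-d}.$$

Adding the two contributions proves the lemma. ∎

### 5.8 Proof of Lemma 9

Let $P_0$ be the law of the labels and messages when the clients of pool $a$ draw their profiles from

$$\pi_0=\frac{\delta_{(1,0)}+\sum_{r'=1}^R\delta_{r'}\otimes\nu_0}{1+R\beta}.$$

Fix $r\in[R]$ and write $S=S_a$. Condition throughout on the other secrets and on the labels outside $S$. It suffices to prove the bound under each such conditioning.

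**Step 1: isolate one client.** For $\tau\in[0,1]$, let the clients of pool $a$ draw profiles from $(1-\tau)\pi_0+\tau\pi_r$. Write $P^\tau$ for the resulting law of the labels and messages. Write $P^{\tau,i,z}$ for this law when vertex $i\in L$ is forced to be a client of pool $a$ with profile $(r,z)$.

Given the labels, the rows indexed by $L$ are independent, and each has a law that is affine in $\tau$. The profiles $(1,0)$ and $(r,0)$ generate the same row distribution. The product rule therefore gives

$$\frac{d}{d\tau}P^\tau=\frac{1-1/R}h\sum_{i\in L}\int P^{\tau,i,z}\,d\sigma(z). \tag{7}$$

We fix $\tau$ and show that (7) has norm at most $1/R$.

**Step 2: generate the input before choosing the labels on $S$.** Let $\omega$ record the following data:

- for each $j\in L$, whether it is a mask or a client, its class or pool, its profile if it has one, and its entries in the columns $W\setminus S$;
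- for each client $j$ of pool $a$, each $v\in S$, and each $l\in\{0,\dots,R\}$, a bit $y_{jv}^l$, drawn independently according to (4) as if $\lambda(v)=l$.

The records for different $j$ are independent, and $\omega$ is independent of the labels on $S$. Let $U=U(\omega)$ be the set of masks of the class containing $S$. For $j\in U$, let $X_j\sim\mu=\mathrm{Ber}(p)^S$ be its bits on $S$. These vectors are independent and are not part of $\omega$. We recover the correct input distribution by drawing the labels on $S$ and setting $x_{jv}=y_{jv}^{\lambda(v)}$ for the clients of pool $a$.

For each $v\in S$, list the $R+1$ messages it would send under its $R+1$ possible labels. Let $\Phi$ be the collection of these lists. It has $(R+1)sb$ bits and depends only on $\omega$ and $(X_j)_{j\in U}$.

For $j\in U$, let $M_j$ be a pair of messages. The first is the message that $j$ sends as a mask. The second is the message it would send if it were a client of pool $a$ with bits $X_j$. Given $\omega$, the pair $M_j$ is a function of $X_j$ alone. By (3), it takes at most $2^{2b}\le e^q$ values.

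**Step 3: little is revealed about a typical mask.** Fix $\omega$ and write $M_U=(M_j)_{j\in U}$. For $i\in U$, put $J_i(\omega)=\mathrm I(X_i;\Phi\mid M_U)$. The vectors $X_j$ remain independent given $M_U$, so

$$\sum_{i\in U}J_i(\omega)\le\mathrm I\big((X_j)_{j\in U};\Phi\mid M_U\big)\le(R+1)sb.$$

Each $i\in L$ belongs to $U$ with probability $h_0/(Rh)$. Taking expectations gives

$$\sum_{i\in L}\mathbb E[J_i\mid i\in U]\le\frac{Rh}{h_0}(R+1)sb. \tag{8}$$

**Step 4: put a client in the place of a mask.** Fix $i\in L$ and draw $\omega$ conditioned on $i\in U$. This does not change the law of the other vertices' records. Given $\omega$, consider the channel

$$X_i\longmapsto Z_i=\big(\Phi,(M_j)_{j\in U\setminus\{i\}}\big),$$

whose internal randomness is the other vectors $X_j$. This channel does not depend on the labels on $S$. The other $M_j$ are independent of $X_i$, so $\mathrm I(X_i;Z_i\mid M_i)=J_i(\omega)$ when $X_i\sim\mu$.

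Now draw the labels on $S$, put $\gamma_v=\mathbf 1[\lambda(v)=r]-\kappa$, and feed the channel $X_i\sim\mu_{\gamma,z}$. Consider the instance in which $i$ is a client of pool $a$ with bits $X_i$, and all other vertices of $L$ are as generated. Its labels and messages have law $P^{\tau,i,z}$. Every message of this instance can be recovered from $(\omega,\lambda,M_i,Z_i)$ without knowing $z$:

- Vertex $i$ sends the second component of $M_i$.
- Another mask $j\in U$ sends the first component of $M_j$.
- A vertex $v\in S$ sends the message listed in $\Phi$ for label $\lambda(v)$. Its row is the same whether $i$ is a client or a mask with these bits.
- The row of every remaining vertex is determined by $\omega$ and $\lambda$. For vertices of $W\setminus S$, the entry in position $i$ is $p$.

Applying a fixed map cannot increase the norm of a signed measure. We may therefore apply Lemma 8 for each $\omega$ and average, which gives

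$$\Big\|\int P^{\tau,i,z}\,d\sigma(z)\Big\|_1\le\frac8{n^2}+\frac4q\,\mathbb E[J_i\mid i\in U].$$

Substitute this and (8) into (7), and use $s/q=2R^2g^3$. We obtain

$$\Big\|\frac d{d\tau}P^\tau\Big\|_1\le\frac8n+\frac{4R(R+1)sb}{h_0q}\le\frac8n+\frac{16R^4g^3b}{h_0}\le\frac1R.$$

The last inequality uses (2) and $n\ge RD\ge16R$. Integrating over $\tau\in[0,1]$ proves the lemma. ∎
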